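# The Memory Cost of Acting on a Soft State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic memory function induces a *soft* abstraction over histories, which preserves a model or a value function on average over the memory state. An agent holds one sample of that state and cannot see the average. We ask how much memory it needs in order to act. Suppose a POMDP has a $k$-state soft abstraction that exactly preserves the model or $Q^*$. We prove that, for fixed $k\ge2$, a policy that is $\varepsilon$-optimal at every history needs $\Theta(\varepsilon^{-2(k-1)})$ memory states in the worst case. This is the square of the number of states needed to describe the memory distribution to accuracy $\varepsilon$. Independent copies of the original memory attain the bound, and no other stochastic memory improves its order, even with a free clock. In particular, the usual abstraction hierarchy fails for soft abstractions. One exact implication survives: in a finite POMDP, a finite soft $Q^*$-preserving memory implies a finite deterministic memory that supports an optimal policy. A soft model-preserving memory does not.

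## 1 Introduction

State abstractions are ordered by what they preserve. Preserving the model preserves $Q^*$, and preserving $Q^*$ preserves an optimal policy (Li et al., 2006). *Memory as State Abstraction Over History* (Anonymous, n.d.) applies this ordering to POMDPs by treating a finite-state memory as an abstraction of the agent's history. To include stochastic memory, that paper calls a target preserved when it equals the expectation of a readout of the memory state.

This definition is very expressive. The distribution of a $k$-state memory is a point of a $(k-1)$-dimensional simplex, so it can carry $k-1$ real numbers. The agent sees only a draw from that distribution. This raises a question: **if $k$ stochastic memory states preserve the model or $Q^*$, how many memory states does a near-optimal policy need?**

The hierarchy stated by Anonymous (n.d.) would give the answer $k$. Discretizing the simplex suggests $\varepsilon^{-(k-1)}$. We show that the answer is $\Theta(\varepsilon^{-2(k-1)})$. One factor of $\varepsilon^{-(k-1)}$ locates the distribution, and a second keeps that location current as observations arrive. The hard instance is the exponential moving average of observations known as a memory trace (Eberhard et al., 2025).

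Sections 2 and 3 cover background and earlier work. Section 4 defines the cost of acting and the environments we use. Section 5 states the results, and Section 6 assembles them into a corrected hierarchy. Full proofs are in the appendices.

## 2 Background

**POMDPs:** We consider POMDPs with countable state set $S$, finite observation set $\Omega$, finite action set $A$, rewards in $[-1,1]$, and discount $\gamma\in(0,1)$. A POMDP is *finite* if $S$ is finite.

**Histories:** A history is a sequence $\tau=(\omega_0,a_0,\dots,\omega_t)$ whose observations have positive probability given its actions. Histories are the states of the *trajectory MDP*. We write $P(\omega'\mid\tau,a)$ for its next-observation law, $R(\tau,a)$ for its expected reward, and $Q^*,V^*$ for its optimal value functions. The last observation of $\tau$ is denoted $\omega$.

**Memory functions:** A $k$-state memory function consists of an initial distribution $p_0$ on $[k]=\{1,\dots,k\}$ and a stochastic matrix $K_{\omega,a}$ for each observation and action. When fed $\tau$, its state has distribution
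$$p(\tau)=p_0K_{\omega_0,a_0}\cdots K_{\omega_{t-1},a_{t-1}}.$$
The induced soft abstraction $\varphi$ maps $\tau$ to the random pair $(m,\omega)$ with $m\sim p(\tau)$. The memory function is *deterministic* if $p_0$ and all rows of the matrices are point masses.

**The abstraction hierarchy:** For deterministic abstractions, transition and reward errors $\varepsilon_P,\varepsilon_R$ give value error $\varepsilon_{Q^*}$, which in turn gives policy error $\varepsilon_{\pi^*}$, where
$$\varepsilon_{Q^*}=\frac{\varepsilon_R}{1-\gamma}+\frac{\gamma\varepsilon_P}{(1-\gamma)^2},\qquad \varepsilon_{\pi^*}=\frac{2\varepsilon_{Q^*}}{1-\gamma}. \tag{1}$$
These are the bounds of Jiang (2018), written for our reward range.

## 3 Related Work

**Soft abstractions:** Soft state aggregation goes back to Singh et al. (1994). Anonymous (n.d.) defines the versions for memory that we study, and shows that two stochastic states can preserve targets that no finite deterministic memory preserves. Section 5.1 of that paper also asserts that the hierarchy extends to soft abstractions. Example 4.1 below shows that it does not.

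**Probabilistic automata:** Rabin (1963) showed that thresholding the state distribution of a two-state automaton can define a nonregular language. He also showed that if *every* word stays $\varepsilon$ away from the threshold, a $k$-state automaton can be replaced by a deterministic one with $O_k(\varepsilon^{-(k-1)})$ states. Our setting has no such gap, although mistakes near the threshold are cheap.

**Memory lower bounds for POMDPs:** Kutay et al. (2026) bound the loss of finite-memory controllers by treating the memory at each time as a compression of the history. Arguments about a single time cannot exceed order $\varepsilon^{-(k-1)}$ here, since a rounded copy of $p(\tau)$ suffices for any one decision. Feng & Meng (2026) separate the costs of describing and maintaining predictive statistics, and determine them up to constant factors in the number of bits.

**Estimation and counting:** Leighton & Rivest (1986) proved that a time-invariant machine needs order $\varepsilon^{-2}$ states to estimate a coin's bias with mean squared error $\varepsilon^2$. This anticipates our exponent for $k=2$ without a clock. Braverman et al. (2020, 2021) and Aden-Ali et al. (2024) give randomized streaming lower bounds for the coin problem and for multiple counters. These are tight up to constant factors in bits, which leaves the exponent of the state count undetermined. Wang (2024) proves the sharp exponent $k-1$ for deterministically approximating the histogram of a length-$N$ word, even with error proportional to $N$. His argument does not apply to randomized machines. Theorem 5.3 obtains that exponent for randomized machines at error of order $\sqrt N$.

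**Techniques:** Our upper bound is a standard particle approximation. The lower bound combines conditional-variance accounting, in the spirit of Braverman et al. (2020), with Lindeberg's replacement method. It then uses a weak-type singular integral inequality to show that a measure cannot concentrate, an idea we take from De Philippis & Rindler (2016). Theorem 5.4 builds an automaton from the irreducible components of a reachable set, as Bell & Smertnig (2021) do for weighted automata.

## 4 Soft Abstractions and the Cost of Acting

### 4.1 Definitions

We use the optimality notions of Anonymous (n.d., Table 2), with each readout required to lie in the natural range of its target.

**Definition 4.1 (Optimal memory functions).** Each inequality below must hold for all histories and actions.

- A memory function is *$(\varepsilon_P,\varepsilon_R)$-model-optimal* if there are readouts $f_P(m,\omega,a)\in\Delta\Omega$ and $f_R(m,\omega,a)\in[-1,1]$ with
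$$\Big\|\sum_m p_m(\tau)f_P(m,\omega,a)-P(\cdot\mid\tau,a)\Big\|_1\le\varepsilon_P,\qquad \Big|\sum_m p_m(\tau)f_R(m,\omega,a)-R(\tau,a)\Big|\le\varepsilon_R.$$
- It is *$\varepsilon$-$Q^*$-optimal* if there is a readout $f$, with $|f|\le1/(1-\gamma)$, such that
$$\Big|\sum_m p_m(\tau)f(m,\omega,a)-Q^*(\tau,a)\Big|\le\varepsilon.$$
- It is *$\varepsilon$-$\pi^*$-optimal* if some policy $\pi(a\mid m,\omega)$ satisfies $V^{\pi\circ\varphi}(\tau)\ge V^*(\tau)-\varepsilon$.

We omit the error parameters when they are zero.

The policy $\pi\circ\varphi$ draws a fresh memory state from $p(\cdot)$ at every step. One could instead draw $m\sim p(\tau)$ once and run the controller onward from $\tau$. All our results hold under both readings.

**Definition 4.2 (Cost of acting).** Fix $\gamma$, and let *target* be model or $Q^*$. The cost $\mathcal N_{\rm target}(k,\varepsilon)$ is the least $n$ such that every POMDP with a $k$-state target-optimal memory function has an $\varepsilon$-$\pi^*$-optimal memory function with at most $n$ states.

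### 4.2 Betting environments

Take a probabilistic automaton with states $[k]$, initial state $1$, and a stochastic matrix $K_y$ for each letter $y$ of a finite alphabet.

**The betting POMDP:** A hidden copy of the automaton runs inside the environment. Each observation is drawn uniformly from the letters and the queries $?_1,\dots,?_k$. The actions are $\pm1$.

- At a letter $y$, the hidden state moves according to $K_y$ and the reward is zero.
- At a query $?_i$, action $a$ earns $a$ if the hidden state is $i$, and $-a$ otherwise. The process then enters an absorbing state $\bot$ with zero reward.

An independent copy of the automaton is a $k$-state model-optimal memory function. Indeed, observations do not depend on the hidden state, so $p(\tau)$ equals the belief. At a query $?_i$,
$$Q^*(\tau,a)=R(\tau,a)=a\,(2p_i(\tau)-1). \tag{2}$$

**The prepaid POMDP:** This variant has the same observation process, but its state is the sequence of observations so far. Queries pay (2). At a letter, the agent pays a fee equal to $\gamma$ times the expected optimal winnings at the next step. These winnings are $|2p_i-1|$ at a query $?_i$ and zero otherwise.

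The function equal to (2) at queries and zero elsewhere solves the Bellman optimality equation. A copy of the automaton is therefore $Q^*$-optimal. This remains true if we force a move to $\bot$ after a fixed number of observations, which makes the POMDP finite.

**The trace automaton:** The alphabet is $[k]$. On letter $i$, the automaton jumps to state $i$ with probability $\delta$ and otherwise stays put. Its distribution follows the memory trace update
$$x\mapsto(1-\delta)x+\delta e_i.$$

**Example 4.1.** ***An exactly $Q^*$-optimal memory function need not be $\pi^*$-optimal:*** Take the prepaid POMDP of the trace automaton with $k=2$ and $\delta=1/3$. The words $2$ and $22$ give distributions $(2/3,1/3)$ and $(4/9,5/9)$. At the query $?_1$, optimality after the first word forces both memory states to play $+1$. Optimality after the second forces both to play $-1$.

The proof in Anonymous (n.d., Appendix E.2) relies on a bound for the policy that maximizes the *averaged* readout. That policy generally cannot be written as $\pi\circ\varphi$. The deterministic case is unaffected.

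## 5 Relationships Between the Soft Classes

### 5.1 Approximate optimality

**Theorem 5.1.** ***Acting on a soft abstraction costs $\Theta(\varepsilon^{-2(k-1)})$ states:*** *For each $k\ge2$ there are $c_k,\varepsilon_k>0$ such that, for all $\gamma\in(0,1)$, all $0<\varepsilon\le\varepsilon_k$, and both targets,*
$$c_k\,\varepsilon^{-2(k-1)}\ \le\ \mathcal N_{\rm target}(k,\varepsilon)\ \le\ \Big(2+\frac{4k}{(1-\gamma)^8\varepsilon^2}\Big)^{k-1}.$$
*The lower bound holds for finite POMDPs with two actions, even if the memory function and policy may depend on the time step. For the model target, it holds for POMDPs with $2k^2+1$ states and $2k+1$ observations. See Appendix D for the proof.*

The upper bound is a special case of the following repair of the hierarchy.

**Theorem 5.2.** ***Independent copies recover the deterministic bounds:*** *Run $J$ independent copies of a $k$-state memory function and store how many are in each state. This is a memory function with $\binom{J+k-1}{k-1}$ states.*

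1. *If the original is $\varepsilon_{Q^*}$-$Q^*$-optimal, the new memory function is $\varepsilon$-$\pi^*$-optimal for*
$$\varepsilon=\frac{2\varepsilon_{Q^*}}{1-\gamma}+\frac{2\sqrt{k/J}}{(1-\gamma)^4}.$$
2. *If the original is $(\varepsilon_P,\varepsilon_R)$-model-optimal, the same holds with $\varepsilon_{Q^*}$ given by (1). The new memory function is then also $Q^*$-optimal with error $\varepsilon_{Q^*}+\sqrt{k/J}/(1-\gamma)^2$.*

*See Appendix B for the proof.*

### 5.2 Why the exponent doubles

The lower bound uses a trace with $\delta$ of order $\varepsilon^2$. A near-optimal agent must know this trace to accuracy $O(\varepsilon)$. It must therefore maintain a weighted histogram of $N=1/\delta$ letters to accuracy of order $\sqrt N$.

A *reader of width $n$* has at most $n$ states at each time. It starts in a random state and reads a word from left to right. Each new state is drawn from a distribution depending on the time, the previous state, and the current letter. Its output is a function of its final state.

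**Theorem 5.3.** ***Counting to within a small multiple of $\sqrt N$ is as costly as counting exactly:*** *For each $k\ge2$ there are $\eta,c>0$ with the following property. Let $N$ be even, let $w_1,\dots,w_N\in[1/3,1]$, and put $H(y)=\sum_j w_je_{y_j}$ for $y\in[k]^N$. Suppose a reader of width $n$ has output $\widehat H$ satisfying*
$$\mathbb P\big(\|\widehat H-H(y)\|_2>\eta\sqrt N\big)\le\eta\quad\text{for every }y.$$
*Then $n\ge cN^{k-1}$. See Appendix C for the proof.*

With unit weights, exact counting uses at most $(N+1)^{k-1}$ states. At this accuracy, randomization and approximation together save only $O_k(1)$ bits.

The proof finds two factors of $N^{(k-1)/2}$. The first half of the word selects one of that many well-separated regions, and different regions use essentially disjoint sets of states. The second half is random, so the centered histogram performs a random walk within the selected region. Following that walk requires order $N^{(k-1)/2}$ states in each region.

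### 5.3 Exact optimality

Theorem 5.1 shows that no function of $k$ bounds the memory needed for exact optimality. It leaves open whether each individual POMDP has *some* finite optimal memory. On this question the two targets differ.

**Theorem 5.4.** ***In a finite POMDP, soft $Q^*$-optimality implies deterministic $\pi^*$-optimality:*** *If a finite POMDP has a finite $Q^*$-optimal memory function, then it has a finite deterministic $\pi^*$-optimal memory function. See Appendix E.1 for the proof.*

**Theorem 5.5.** ***Soft model-optimality implies neither of the other exact properties:*** *For each $k\ge3$ there is a single finite POMDP $\mathcal U_k$ such that:*

1. *$\mathcal U_k$ has a $k$-state model-optimal memory function.*
2. *Every $\varepsilon$-$\pi^*$-optimal memory function has $\Omega_k(\varepsilon^{-2(k-2)})$ states as $\varepsilon\to0$.*
3. *No finite memory function is $\pi^*$-optimal or $Q^*$-optimal.*

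*There is also a countable POMDP that has a $k$-state $Q^*$-optimal memory function and satisfies item 2. Thus Theorem 5.4 needs finiteness. See Appendix E.2 for the proof.*

## 6 Discussion

Table 1 summarizes what a $k$-state stochastic memory function that exactly preserves one target guarantees about another.

| Implication | Exactly, with the same memory | Exactly, with some finite memory | States needed for error $\varepsilon$ |
|---|---|---|---|
| model $\Rightarrow Q^*$ | No | No, even in finite POMDPs | $O(\varepsilon^{-2(k-1)})$ |
| model $\Rightarrow\pi^*$ | No | No, even in finite POMDPs | $\Theta(\varepsilon^{-2(k-1)})$ |
| $Q^*\Rightarrow\pi^*$ | No | Yes in finite POMDPs, no in general | $\Theta(\varepsilon^{-2(k-1)})$ |

*Table 1: The hierarchy for soft abstractions, with $k$ and $\gamma$ fixed.*

**Classes of POMDPs:** For deterministic memory, model-optimality is the strongest of the three properties. For stochastic memory in finite POMDPs, $Q^*$-optimality guarantees a finite optimal controller, while model-optimality does not.

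**Memory traces:** Describing a trace over $k$ observations to accuracy $\varepsilon$ takes $(k-1)\log_2(1/\varepsilon)+O_k(1)$ bits. Acting on a slowly decaying trace takes twice as many, up to an additive constant. No rounding scheme or joint encoding of the coordinates avoids this.

## 7 Conclusion

We determined the worst-case memory needed to turn a soft model or value abstraction into a near-optimal policy, up to a factor depending only on $k$ and $\gamma$. Running independent copies is optimal in this sense. We also determined which exact implications of the hierarchy remain true when the memory is allowed to grow.

## References

I. Aden-Ali, Y. Han, J. Nelson, and H. Yu. On the amortized complexity of approximate counting. *APPROX/RANDOM*, 2024.

Anonymous. Memory as state abstraction over history. Manuscript under review, n.d.

J. Bell and D. Smertnig. Noncommutative rational Pólya series. *Selecta Mathematica*, 27, 2021.

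M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics*, 184, 2016.

O. Eberhard, M. Muehlebach, and C. Vernade. Partially observable reinforcement learning with memory traces. *ICML*, 2025.

E. B. Fabes and N. M. Rivière. Singular integrals with mixed homogeneity. *Studia Mathematica*, 27, 1966.

P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

N. Jiang. Notes on state abstractions. Lecture notes, 2018.

B. F. Jones. A class of singular integrals. *American Journal of Mathematics*, 86, 1964.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

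F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 32, 1986.

L. Li, T. J. Walsh, and M. L. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.

M. O. Rabin. Probabilistic automata. *Information and Control*, 6, 1963.

S. Singh, T. Jaakkola, and M. Jordan. Reinforcement learning with soft state aggregation. *NeurIPS*, 1994.

E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

## A Limitations

The rates are for fixed $k$ and $\gamma$, and we have not optimized the constants. They concern optimality at every history, which is stronger than optimal expected return from the start. The upper bound uses the boundedness of the readouts.

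The hard POMDP in Theorem 5.1 depends on $\varepsilon$. For a single finite POMDP, we prove only the exponent $2(k-2)$. We also do not prove a matching lower bound for the approximate implication from model to $Q^*$.

## B Proof of Theorem 5.2

**A Lipschitz value function.** Put $L=(1-\gamma)^{-2}$. In both cases we construct a function $F(x,\omega,a)$ of $x\in\Delta[k]$ that is bounded by $1/(1-\gamma)$, is $L$-Lipschitz in $x$ for $\|\cdot\|_1$, and satisfies
$$|F(p(\tau),\omega,a)-Q^*(\tau,a)|\le\varepsilon_{Q^*}. \tag{3}$$

In case 1, take $F(x,\omega,a)=\sum_m x_mf(m,\omega,a)$.

In case 2, let $r(x,\omega,a)$ and $q(\cdot\mid x,\omega,a)$ be the $x$-averages of $f_R$ and $f_P$. Let $F$ be the unique bounded solution of
$$F(x,\omega,a)=r(x,\omega,a)+\gamma\sum_{\omega'}q(\omega'\mid x,\omega,a)\max_{a'}F(xK_{\omega,a},\omega',a').$$
Value iteration from zero preserves the bound $1/(1-\gamma)$. Stochastic matrices are nonexpansive in $\|\cdot\|_1$, so if one iterate is $\ell$-Lipschitz, the next has Lipschitz constant at most $1+\gamma/(1-\gamma)+\gamma\ell$. Hence $F$ is $L$-Lipschitz.

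Let $D$ be the supremum of the left side of (3). Subtract the two Bellman equations, first replacing $q$ by $P$. This gives $D\le\varepsilon_R+\gamma\varepsilon_P/(1-\gamma)+\gamma D$, which proves (3).

**Sampling error.** The copies are exchangeable, so their empirical distribution $\hat p$ can be updated without knowing their labels. For any $J$ independent draws from $[k]$, the variances of the empirical frequencies sum to at most $1/J$. By Cauchy–Schwarz, at each fixed history,
$$\mathbb E\|\hat p-p(\tau)\|_1\le\sqrt{k/J}. \tag{4}$$
The readout $F(\hat p,\omega,a)$ now gives the $Q^*$ claim in case 2.

**The policy.** Choose an action $a$ maximizing $F(\hat p,\omega,\cdot)$. By (3),
$$V^*(\tau)-Q^*(\tau,a)\le2\varepsilon_{Q^*}+2L\|\hat p-p(\tau)\|_1.$$
Let $\tau_j,\hat p_j,a_j$ be the history, memory, and action $j$ steps after $\tau$. We claim that
$$\mathbb E\|\hat p_j-p(\tau_j)\|_1\le(j+1)\sqrt{k/J}.$$
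If the memory is redrawn at each step, this follows from (4). If the controller runs continuously, condition on everything up to the current action, and let $K$ be the resulting update matrix. The copies move independently, so the conditional expectation of $\|\hat p_{j+1}-\hat p_jK\|_1$ is at most $\sqrt{k/J}$. Nonexpansiveness and induction give the claim.

Telescoping the Bellman equation yields
$$V^*(\tau)-V^{\pi\circ\varphi}(\tau)=\sum_{j\ge0}\gamma^j\,\mathbb E\big[V^*(\tau_j)-Q^*(\tau_j,a_j)\big]\le\frac{2\varepsilon_{Q^*}}{1-\gamma}+\frac{2L\sqrt{k/J}}{(1-\gamma)^2}.\qquad\square$$

## C The Counting Lower Bound

In this appendix, $|\cdot|$ is the Euclidean norm on vectors, and $g_s$ is the centered Gaussian density on $\mathbb R^d$ with covariance $sI$. The symbols $\partial_a,\partial_b$ denote spatial derivatives. Constants written $C_d$ depend only on $d$ and may change from line to line.

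### C.1 The analytic input

**Fact C.1 (Weak-type inequality for the heat operator).** *Let $\Gamma(s,x)=g_s(x)$ for $s>0$ and $\Gamma(s,x)=0$ otherwise. For every Schwartz function $A$ on $\mathbb R^{1+d}$ and every $\lambda>0$,*
$$\operatorname{vol}\{(s,x):|\partial_a\partial_b(\Gamma*A)(s,x)|>\lambda\}\le C_d\|A\|_{L^1}/\lambda.$$

This is the classical parabolic Calderón–Zygmund inequality (Jones, 1964; Fabes & Rivière, 1966; see also Stein, 1993, Chapter I, §5).

We need it for sources placed at finitely many times $s_j$. For Schwartz functions $A_j$ on $\mathbb R^d$,
$$\operatorname{vol}\Big\{(s,x):\Big|\sum_{j:\,s_j<s}(g_{s-s_j}*\partial_a\partial_bA_j)(x)\Big|>\lambda\Big\}\le\frac{C_d}{\lambda}\sum_j\|A_j\|_{L^1}. \tag{5}$$
To obtain (5), apply Fact C.1 to $\sum_j\chi(s-s_j)A_j(x)$, where $\chi$ is a smooth probability density whose support shrinks to $0$. The resulting functions converge pointwise to the sum in (5) whenever $s\notin\{s_j\}$. Fatou's lemma gives the inequality.

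### C.2 Following one random walk

**Lemma C.2.** *For each $d\ge1$ there are $\beta\in(0,1)$ and $c>0$ with the following property. Let $X_1,\dots,X_T$ be independent, finitely valued, mean-zero vectors in $\mathbb R^d$ with*
$$\operatorname{Cov}(X_t)=\sigma_t^2I,\qquad \frac1{9T}\le\sigma_t^2\le\frac1T,\qquad |X_t|^2\le\frac dT.$$
*Put $Z_t=X_1+\dots+X_t$. Let $M_0,\dots,M_T$ be finitely valued, with $M_0$ independent of the $X_t$, and $M_t$ generated from $M_{t-1}$, $X_t$, and fresh randomness. Suppose that*
$$\mathbb E\big|Z_T-\mathbb E[Z_T\mid M_T]\big|^2\le\beta.$$
*If $G_0,\dots,G_{T-1}$ are sets with $\mathbb P(M_t\notin G_t)\le\beta$, then*
$$\frac1T\sum_{t=0}^{T-1}\#G_t\ge cT^{d/2}.$$

*Proof.* We will choose $\kappa\ge1$ and $\beta$ depending only on $d$. Put $r=\kappa/\sqrt T$. If $r>1$, the conclusion holds with $c=\kappa^{-d}$, because each $G_t$ is nonempty. Assume $r\le1$.

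**Step 1: the total rounding error is small.** Define
$$U_t=\mathbb E[Z_t\mid M_t],\qquad V_t=U_{t-1}+X_t,\qquad E_t=V_t-U_t,$$
so that $U_0=0$. Given $M_{t-1}$, the pair $(X_t,M_t)$ is independent of $Z_{t-1}$. Hence $V_t=\mathbb E[Z_t\mid M_{t-1},X_t,M_t]$, and so $\mathbb E[E_t\mid M_t]=0$. By orthogonality,
$$\mathbb E|E_t|^2=\mathbb E|V_t|^2-\mathbb E|U_t|^2=\mathbb E|U_{t-1}|^2+\mathbb E|X_t|^2-\mathbb E|U_t|^2.$$
Summing over $t$ gives
$$\sum_t\mathbb E|E_t|^2=\mathbb E|Z_T|^2-\mathbb E|U_T|^2\le\beta. \tag{6}$$

**Step 2: each step nearly follows the heat flow.** Write $g=g_{r^2}$, and let $\zeta_t\sim N(0,\sigma_t^2I)$ be independent of everything else. Set
$$h_t(x)=\mathbb E\,g(x-U_t)-\mathbb E\,g(x-U_{t-1}-\zeta_t).$$
We claim that there are Schwartz functions $A_t^{ab}$ with
$$h_t=\sum_{a,b}\partial_a\partial_bA_t^{ab},\qquad \sum_t\|A_t^{ab}\|_{L^1}\le\beta+C_d/\kappa\quad\text{for all }a,b. \tag{7}$$

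First expand $g(x-V_t)=g(x-U_t-E_t)$ about $x-U_t$. The linear term has mean zero, so
$$\mathbb E\,g(x-U_t)-\mathbb E\,g(x-V_t)=-\sum_{a,b}\partial_a\partial_b\;\mathbb E\int_0^1(1-\theta)E_t^aE_t^b\,g(x-U_t-\theta E_t)\,d\theta.$$
Each function being differentiated has $L^1$ norm at most $\mathbb E|E_t|^2/2$.

Next expand $\mathbb E\,g(x-U_{t-1}-W)$ to second order, for $W=X_t$ and for $W=\zeta_t$. Both vectors are independent of $U_{t-1}$, and their first two moments agree. The two expansions therefore differ only in their remainders, which are
$$-\sum_{a,b}\partial_a\partial_b\;\mathbb E\int_0^1\frac{(1-\theta)^2}{2}\,W^aW^b\,(W\cdot\nabla g)(x-U_{t-1}-\theta W)\,d\theta.$$
For a unit vector $e$ we have $\|e\cdot\nabla g\|_{L^1}\le1/r$. So each function being differentiated here has $L^1$ norm at most
$$\frac{\mathbb E|W|^3}{6r}\le\frac{C_d}{T^{3/2}r}=\frac{C_d}{\kappa T}.$$
All these functions are Schwartz, since every random vector involved is bounded or Gaussian. Adding the two comparisons and using (6) proves (7).

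**Step 3: the smoothed law fills a region of constant volume.** Put $s_t=\sigma_1^2+\dots+\sigma_t^2$, so $s_0=0$ and $s_T\ge1/9$. For $s\in(s_t,s_{t+1})$, define the probability density
$$\rho(s,x)=\mathbb E\,g_{r^2+s-s_t}(x-U_t).$$
For $s>s_j$, the semigroup property gives
$$(g_{s-s_j}*h_j)(x)=\mathbb E\,g_{r^2+s-s_j}(x-U_j)-\mathbb E\,g_{r^2+s-s_{j-1}}(x-U_{j-1}).$$
These terms telescope:
$$\rho(s,\cdot)-g_{r^2+s}=\sum_{j\ge1:\,s_j<s}g_{s-s_j}*h_j.$$

Let $B$ be the unit ball, and let $\mathcal C=(1/18,1/9)\times B$. On $\mathcal C$ we have $r^2+s\in[1/18,10/9]$. Hence $g_{r^2+s}(x)\ge2\lambda$ there, for some $\lambda>0$ depending only on $d$. Apply (5) at level $\lambda/d^2$ to each of the $d^2$ pairs $(a,b)$ in (7). This gives
$$\operatorname{vol}\big(\mathcal C\cap\{\rho<\lambda\}\big)\le C_d(\beta+1/\kappa).$$
Choose $\kappa$ large and $\beta$ small enough that
$$\operatorname{vol}\big(\mathcal C\cap\{\rho\ge\lambda\}\big)\ge\operatorname{vol}(\mathcal C)/2. \tag{8}$$

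**Step 4: each state accounts for little volume.** Fix $\Lambda\ge1$. Let $D_t$ be the union of the balls of radius $\Lambda r$ about the points $\mathbb E[Z_t\mid M_t=m]$, over the states $m\in G_t$ of positive probability.

For $s\in(s_t,s_{t+1})$ we have $r^2+s-s_t\le2r^2$. By Chebyshev's inequality, $\rho(s,\cdot)$ puts mass at most $\beta+2d/\Lambda^2$ outside $D_t$. Hence
$$\operatorname{vol}\{x:\rho(s,x)\ge\lambda\}\le\#G_t\cdot\operatorname{vol}(B)(\Lambda r)^d+\frac{\beta+2d/\Lambda^2}{\lambda}.$$
Take $\Lambda$ large, and decrease $\beta$ if necessary, so that the last term is at most $\operatorname{vol}(\mathcal C)/4$. Integrate over $s\in(0,s_T)$, using $s_{t+1}-s_t\le1/T$ and (8):
$$\frac{\operatorname{vol}(\mathcal C)}4\le\operatorname{vol}(B)\,(\Lambda\kappa)^d\,T^{-d/2}\cdot\frac1T\sum_{t=0}^{T-1}\#G_t.\qquad\square$$

### C.3 Proof of Theorem 5.3

Put $d=k-1$ and $T=N/2$, and take $\beta$ from Lemma C.2. Choose $R\ge1$ large and then $\eta>0$ small, both depending only on $k$, so that
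$$\eta\sqrt2\le R/2,\qquad 2(\eta+4/R^2)\le\beta,\qquad 2k\eta^2+4R^2\eta+12d^2/R^2\le\beta. \tag{9}$$

**Separated prefixes.** Divide the first $T$ positions into $d$ blocks of length $\lfloor T/d\rfloor$, filling leftover positions with the letter $k$. Put $b=\lceil7R\sqrt T\rceil$. In block $i$, write the letter $i$ in the first $\ell_i$ positions and the letter $k$ in the others, where $\ell_i\in[0,\lfloor T/d\rfloor]$ is a multiple of $b$.

The resulting set $\mathcal P$ of prefixes satisfies
$$\#\mathcal P\ge\Big(\frac{T}{db}\Big)^d\ge\Big(\frac{\sqrt T}{8dR}\Big)^d. \tag{10}$$
Distinct prefixes have weighted histograms that differ by at least $b/3>2R\sqrt T$ in some coordinate.

**A random suffix.** Follow $u\in\mathcal P$ by independent uniform letters $Y_1,\dots,Y_T$. Let $M_t$ be the reader's state after $uY_1\cdots Y_t$. Identify the hyperplane $\mathbf 1^\perp\subset\mathbb R^k$ isometrically with $\mathbb R^d$, and set
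$$X_t=w_{T+t}\sqrt{k/T}\,\big(e_{Y_t}-\mathbf 1/k\big).$$
Then $X_t$ determines $Y_t$, has mean zero and covariance $(w_{T+t}^2/T)I$, and satisfies $|X_t|^2\le d/T$. Writing $z_u=\mathbb E\,H(uY)$, we have
$$H(uY)=z_u+\sqrt{T/k}\;Z_T.$$
Independence gives $\mathbb E|Z_T|^2\le d$ and $\mathbb E|Z_T|^4\le3d^2$.

**The final state estimates the walk.** Let $\widetilde Z$ be the point nearest to $\sqrt{k/T}(\widehat H-z_u)$ in the closed ball of radius $R$ in $\mathbf 1^\perp$. There are three cases:

- If $|Z_T|\le R$ and the reader succeeds, then $|\widetilde Z-Z_T|\le\eta\sqrt{2k}$.
- If $|Z_T|\le R$ and the reader fails, the error is at most $2R$.
- If $|Z_T|>R$, the error is at most $2|Z_T|$.

By (9),
$$\mathbb E|\widetilde Z-Z_T|^2\le2k\eta^2+4R^2\eta+4\,\mathbb E|Z_T|^4/R^2\le\beta.$$
Since $\widetilde Z$ is a function of $M_T$, the conditional mean $\mathbb E[Z_T\mid M_T]$ is at least as accurate.

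**Different prefixes use different states.** Let $B_u$ be the closed ball of radius $R\sqrt T$ about $z_u$. These balls are pairwise disjoint. Under prefix $u$, (9) and Chebyshev's inequality give
$$\mathbb P(\widehat H\notin B_u)\le\eta+\mathbb P\big(|Z_T|>R\sqrt k/2\big)\le\eta+4/R^2.$$

Let $G_{u,t}$ be the set of states at time $T+t$ from which a uniformly random continuation produces an output in $B_u$ with probability greater than $1/2$. The law of that output depends only on the state and the time. So, for each $t$, the sets $G_{u,t}$ are pairwise disjoint. Under prefix $u$,
$$\mathbb P(M_t\notin G_{u,t})\le2\,\mathbb P(\widehat H\notin B_u)\le\beta.$$

Lemma C.2 therefore applies to every prefix. With (10), it gives
$$n\ge\frac1T\sum_{t=0}^{T-1}\sum_{u\in\mathcal P}\#G_{u,t}\ge\#\mathcal P\cdot cT^{d/2}\ge c'N^{k-1}.\qquad\square$$

## D Proof of Theorem 5.1

For the upper bound, apply Theorem 5.2 with $J=\lceil4k(1-\gamma)^{-8}\varepsilon^{-2}\rceil$, and use $\binom{J+k-1}{k-1}\le(J+1)^{k-1}$.

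For the lower bound, take $\eta$ from Theorem 5.3 and put $h_0=40k\varepsilon/\eta$. Let $N$ be the largest power of two with
$$N\le\frac{\eta^2}{9kh_0^2},$$
and put $\delta=1/N$. Then $N=\Theta_k(\varepsilon^{-2})$. For sufficiently small $\varepsilon$, we have $N\ge2$ and $h_0\ge2\delta$.

Use the trace automaton with this $\delta$. For the model target, take its betting POMDP. For the $Q^*$ target, take its prepaid POMDP, cut off after $2N+1$ observations.

Suppose an $n$-state memory function and a policy, both possibly time-dependent, are $\varepsilon$-optimal. We turn them into a reader. We use only histories that consist of at most $2N$ letters, each followed by action $+1$, and then a query.

After a word $y\in[k]^N$, the trace is
$$x=(1-\delta)^Ne_1+\delta H(y),\qquad\text{with weights } w_j=(1-\delta)^{N-j}\in[1/3,1].$$
Let $M$ be the agent's memory state after reading $y$.

**Comparing a coordinate with a threshold.** Fix $i\in[k]$ and $\theta\in[0,1]$.

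If $\theta\ge1/2$, let $\ell\ge0$ be the largest integer with $(1-\delta)^\ell\ge1/(2\theta)$. Append $\ell$ copies of a fixed letter other than $i$, and put $\theta'=\tfrac12(1-\delta)^{-\ell}$.

If $\theta<1/2$, define $\ell$ in the same way using $1-\theta$. Append $\ell$ copies of $i$, and put $\theta'=1-\tfrac12(1-\delta)^{-\ell}$.

In both cases $\ell\le N$, $(1-\delta)^\ell\ge1/2$, and $|\theta'-\theta|\le\delta$. The new trace $x'$ satisfies
$$x'_i-\tfrac12=(1-\delta)^\ell(x_i-\theta').$$

Now present the query $?_i$. Suppose $|x_i-\theta|\ge h$ for some $h\ge2\delta$. By (2), the optimal action is $\operatorname{sign}(x_i-\theta)$, and the other action loses $4|x_i'-1/2|\ge h$. The agent therefore errs with probability at most $\varepsilon/h$.

Let $\operatorname{ans}(m,i,\theta)$ be the agent's more likely action in this experiment when it starts from memory state $m$ at time $N$, with ties broken arbitrarily. This does not depend on $y$. Whenever $|x_i-\theta|\ge h\ge2\delta$,
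$$\mathbb P\big(\operatorname{ans}(M,i,\theta)\ne\operatorname{sign}(x_i-\theta)\big)\le2\varepsilon/h. \tag{11}$$

**Decoding the trace.** Put $h_j=2^jh_0$. Call $z\in[0,1]$ *consistent* with $(m,i)$ if $\operatorname{ans}(m,i,\theta)=\operatorname{sign}(z-\theta)$ for every $j\ge0$ and every $\theta\in h_j\mathbb Z\cap[0,1]$ with $h_j\le|z-\theta|\le5h_j$.

Each scale contributes at most ten thresholds. By (11), the true coordinate $x_i$ is inconsistent with $(M,i)$ with probability at most
$$\sum_{j\ge0}\frac{20\varepsilon}{h_j}=\frac{40\varepsilon}{h_0}=\frac\eta k.$$

Any two consistent points $z<z'$ are less than $3h_0$ apart. Otherwise, choose $j$ with $3h_j\le z'-z<6h_j$. The interval $[z+h_j,\,z'-h_j]$ contains some $\theta\in h_j\mathbb Z$. Its distance from each of $z$ and $z'$ lies in $[h_j,5h_j]$, so the two points demand opposite answers at $\theta$.

Let $\hat x_i(m)$ be any point consistent with $(m,i)$, or $0$ if there is none. With probability at least $1-\eta$, we have $\|\hat x(M)-x\|_2\le3\sqrt k\,h_0$. On that event, the output
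$$\widehat H=N\big(\hat x(M)-(1-\delta)^Ne_1\big)$$
satisfies
$$\|\widehat H-H(y)\|_2\le3\sqrt k\,h_0N\le\eta\sqrt N.$$
This holds for every $y$. Theorem 5.3 gives $n\ge cN^{k-1}\ge c_k\varepsilon^{-2(k-1)}$. $\square$

## E Exact Case Proofs

### E.1 Proof of Theorem 5.4

Let the given memory function have $k$ states and readout $f$. For any observation–action string $\tau$ ending in an observation, define the unnormalized belief
$$\alpha_s(\tau)=\mathbb P(\omega_0,\dots,\omega_t,\ s_t=s\mid a_0,\dots,a_{t-1}).$$
This row vector is zero exactly when $\tau$ is not a history. There are matrices $B_{a,\omega'}$ with $\alpha(\tau a\omega')=\alpha(\tau)B_{a,\omega'}$. Thus $v(\tau)=(\alpha(\tau),p(\tau))\in\mathbb R^S\times\mathbb R^k$ evolves by the linear maps
$$T_{\omega,a,\omega'}(\alpha,p)=(\alpha B_{a,\omega'},\ pK_{\omega,a}).$$

**Optimality is a polynomial equation.** For a decision rule $d:\Omega\to A$, define the polynomial
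$$\begin{aligned}\Psi_{\omega,a,d}(\alpha,p)={}&(\alpha\mathbf 1)\,\big(p\cdot f(\cdot,\omega,a)\big)-\sum_s\alpha_sR(s,a)\\&-\gamma\sum_{\omega'}(\alpha B_{a,\omega'}\mathbf 1)\,\big(pK_{\omega,a}\cdot f(\cdot,\omega',d(\omega'))\big),\end{aligned}$$
where $R(s,a)$ is the reward of the POMDP. At a history $\tau$ ending in $\omega$, exact $Q^*$-optimality and the Bellman equation give
$$\Psi_{\omega,a,d}(v(\tau))=\gamma\sum_{\omega'}\big(\alpha(\tau a\omega')\mathbf 1\big)\big[V^*(\tau a\omega')-Q^*(\tau a\omega',d(\omega'))\big].$$
The sum is over those $\omega'$ for which $\tau a\omega'$ is a history. Every term is nonnegative. So the sum vanishes exactly when $d(\omega')$ is optimal at each such $\tau a\omega'$.

Some rule $d$ always has this property. At strings that are not histories, every $\Psi_{\omega,a,d}$ vanishes because $\alpha=0$. Hence, for each $a$, the product $\prod_d\Psi_{\omega,a,d}$ vanishes at $v(\tau)$ for every string $\tau$ ending in $\omega$.

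**Finitely many components.** Let $\mathcal X_\omega$ be the Zariski closure of the set of these points $v(\tau)$. Since $S$ is finite, the ambient space is finite-dimensional, and $\mathcal X_\omega$ has finitely many irreducible components. Each component $C$ has two properties.

1. For each $a$, the product $\prod_d\Psi_{\omega,a,d}$ vanishes on $C$. By irreducibility, a single factor vanishes on all of $C$. Call its rule $d_{\omega,C,a}$.
2. The map $T_{\omega,a,\omega'}$ is Zariski continuous, so it sends $\mathcal X_\omega$ into $\mathcal X_{\omega'}$. The image of $C$ is irreducible and so lies in some component of $\mathcal X_{\omega'}$. Fix one such component.

**The deterministic memory.** The memory states are a start state and the triples $(\omega,C,a)$.

In the start state, on observing $\omega_0$, the policy plays an optimal action for the history $(\omega_0)$. The memory then stores $\omega_0$, a fixed component containing $v((\omega_0))$, and the action taken.

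In state $(\omega,C,a)$, on observing $\omega'$, the policy plays $d_{\omega,C,a}(\omega')$. The memory then stores $\omega'$, the component fixed in property 2, and the action taken.

By induction, at every history $\tau a\omega'$ the memory holds $(\omega,C,a)$ with $v(\tau)\in C$. By property 1, the action played there is optimal. The policy is thus greedy for $Q^*$ at every history, and so it is optimal. $\square$

### E.2 Proof of Theorem 5.5

Consider the $k$-state automaton with two letters for each ordered pair of distinct states $(l,l')$. The first moves $l$ to $l'$ with probability $1$, and the second does so with probability $1/2$. Otherwise the state is unchanged. Let $\mathcal U_k$ be the betting POMDP of this automaton. Item 1 follows from Section 4.2.

For item 2, use state $k$ as scratch space. Let the current distribution be supported on $[k-1]$, let $\delta=2^{-j}$, and fix $i\in[k-1]$. For each $l\in[k-1]\setminus\{i\}$ in turn:

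1. Move all the mass at $l$ to $k$.
2. Move half the mass at $k$ back to $l$, and do this $j$ times in total.
3. Move all the mass remaining at $k$ to $i$.

This word transfers a fraction $\delta$ of every other state's mass to $i$ and leaves state $k$ empty. It therefore implements the trace update on $k-1$ states. Its length does not depend on $i$.

Take an $\varepsilon$-$\pi^*$-optimal memory function for $\mathcal U_k$, and treat each of these words as a single letter. This gives a memory function of the same size that is $\varepsilon$-optimal at all the query histories used in Appendix D, with $k-1$ in place of $k$. The value of $\delta$ required there is a power of $1/2$, so that argument applies. It gives $\Omega_k(\varepsilon^{-2(k-2)})$ states, which is item 2.

Letting $\varepsilon\to0$ excludes every finite $\pi^*$-optimal memory function. Theorem 5.4 then excludes every finite $Q^*$-optimal one. This proves item 3.

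Finally, the prepaid POMDP of the same automaton, with no cutoff, is countable and has a $k$-state $Q^*$-optimal memory function. Its values at queries are again given by (2), so the proof of item 2 applies to it unchanged. $\square$
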